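# On the price of a performance distribution when the benchmark cannot be hedged

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an arbitrage-free multidimensional geometric Brownian motion model in which the benchmark cannot be replicated and its best hedge differs from the growth-optimal portfolio. We ask how much capital is needed for the wealth/benchmark ratio at time $T$ to dominate a given distribution stochastically. For all $T\ge T_0$ and all distributions on the half-line, this capital is within a constant factor of an explicit variable-exponent Lebesgue norm of the quantile function. The factor and $T_0$ depend only on the market. As a consequence, a Kraft-type inequality describes, up to constant factors, the shortfall and outperformance probabilities that one portfolio can attain at many thresholds, the thresholds lying in a compact set that excludes the maximal growth rate. Under concentration and regularity conditions on the target, the norm is asymptotically exact.

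## 1 Introduction

A fund is often judged by the chance that it ends up ahead of an index. Let $Z_T$ be the ratio of the fund's wealth to the index at time $T$, and let $L_T=(\ln Z_T)/T$. Browne [4] studied probabilistic goals for this ratio. Pham [14] and Stutzer [20] proposed optimising the exponential decay rates of the outperformance probability $P(L_T\ge q)$ and of the shortfall probability $P(L_T<q)$, respectively. Puhalskii [15] found both optimal rates for an incomplete geometric Brownian motion model. He showed that, apart from degenerate cases, they are attained by a constant proportion portfolio which depends on the threshold $q$. Models with economic factors are treated in Hata, Nagai and Sheu [9], Puhalskii and Stutzer [17], and Puhalskii [16]. These results concern one threshold at a time, and they determine the probabilities up to factors $e^{o(T)}$.

Our purpose is to find out how much room for improvement the portfolios of [15] leave. Suppose that an upper bound on $P(L_T<q)$ is prescribed for every $q$. What initial capital is needed to meet all the bounds at once?

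In a complete market the answer is Dybvig's distributional price [6], which is a linear functional of the target quantile function. He and Zhou [10] extend the quantile approach to incomplete markets with deterministic coefficients, where a single pricing kernel serves all targets. An unhedgeable benchmark takes us outside that setting. For general incomplete markets, Föllmer and Leukert [7] and Leung, Song and Yang [13] reduce one probability constraint to a composite hypothesis testing problem, while Bernard and Sturm [2] study a minimax problem obtained by a relaxation in convex order. Finitely many constraints are treated by dynamic programming in Bouchard and Vu [3] and, for complete markets, by optimal transport in Bénézet, Chassagneux and Yang [1]. We know of no earlier explicit evaluation of the price of an arbitrary distribution when the benchmark cannot be hedged.

We give such an evaluation, up to a constant factor, for the model of [15] under the nondegeneracy condition (2.1) below. Dybvig's weighted $L^1$-norm is replaced with a norm whose exponent varies with the quantile level. The exponent tends to one in the extreme upper tail and to infinity in the extreme lower tail. The estimate is uniform over all targets and all large horizons. As in the criterion of [15], the portfolio may depend on the horizon.

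It follows that the thresholds compete for a fixed budget. Consider thresholds at least $1/T$ apart, in a compact set that excludes the maximal growth rate. One portfolio can do as well as the portfolios of [15], each at its own threshold, at order $\sqrt T$ such thresholds, and at no more. With fewer thresholds one gains, and with more one must lose, by explicit polynomial factors. For an interval of thresholds we also find the critical length, including its constant.

The proof combines one construction with a symmetry. We construct a portfolio whose value dominates a prescribed increasing function of an auxiliary Wiener process. We then observe that the deflators of the model obey the same equation as the portfolios, with two parameters interchanged. The construction therefore produces deflators too, and these give the lower bound. Several ingredients are borrowed. The deflators are those of Karatzas, Lehoczky, Shreve and Xu [11], the use of rearrangement is Dybvig's, and mixing over tilts goes back to Robbins [19] and Cover [5]. The local linearisation by a power is akin to the transformation of Zariphopoulou [22]; see also the use of a Hölder-type inequality in Tehranchi [21].

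Section 2 describes the model, gives a heuristic and states the results. Section 3 solves the underlying variational problem and exhibits the symmetry. The construction occupies Section 4. The three theorems are proved in Sections 5, 6 and 7, and Section 8 contains comments and an example.

## 2 The model, a heuristic, and the main results

Let $W$ be an $m$-dimensional Wiener process relative to a filtration $(\mathcal F_t)$ satisfying the usual conditions. There is a safe security with interest rate $r$. The $n$ risky securities and the benchmark obey
$$
\frac{dS^i_t}{S^i_t}=a^i\,dt+b^i\cdot dW_t,\qquad \frac{dI_t}{I_t}=\alpha\,dt+\beta\cdot dW_t,
$$
with constant coefficients. Let $a=(a^i)$ and let $b$ be the matrix with rows $b^i$. A portfolio is a progressively measurable process $\pi$ of proportions of wealth held in the risky securities, with $\int_0^T\|\pi_t\|^2dt<\infty$ a.s. If $X$ is the self-financing wealth, we put $Z=X/I$. The number $Z_0>0$ is deterministic and is called the capital.

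We assume that $a-r\mathbf 1$ is in the range of $b$, as otherwise there is arbitrage. Let $\vartheta$ be the vector in the range of $b^\top$ with $b\vartheta=a-r\mathbf 1$. Write $\beta=\beta^{(1)}+\beta^{(2)}$, where $\beta^{(1)}$ is in the range of $b^\top$ and $b\beta^{(2)}=0$. We assume throughout that
$$
\theta:=\|\vartheta-\beta^{(1)}\|>0,\qquad \eta:=\|\beta^{(2)}\|>0. \tag{2.1}
$$
Thus the best hedge of the benchmark is not growth-optimal, and it is imperfect. In the notation of [15], $\theta=\|p^{(1)}\|$.

With $w=r-\alpha+\|\beta\|^2/2+\|\vartheta\|^2/2$, Itô's formula gives
$$
d\ln Z_t=\Big(w-\tfrac12\|b^\top\pi_t-\vartheta\|^2\Big)dt+(b^\top\pi_t-\beta)\cdot dW_t. \tag{2.2}
$$
The Wiener processes $W^1=(\vartheta-\beta^{(1)})\cdot W/\theta$ and $W^2=-\beta^{(2)}\cdot W/\eta$ are independent. The choice $b^\top\pi_t=\beta^{(1)}+\chi_t(\vartheta-\beta^{(1)})/\theta$, with $\chi$ real-valued, yields
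$$
d\ln Z_t=\Big(w-\tfrac12(\chi_t-\theta)^2\Big)dt+\chi_t\,dW^1_t+\eta\,dW^2_t. \tag{2.3}
$$
We call such a $Z$ a *two-fund process*. Since $dZ/Z$ is affine in $\chi$, sums and positive multiples of two-fund processes are two-fund processes.

The largest drift of $\ln Z$ compatible with volatility $\sigma\ge\eta$ is
$$
M(\sigma)=w-\tfrac12\big(\sqrt{\sigma^2-\eta^2}-\theta\big)^2 .
$$
We introduce
$$
G(z)=\max_{\sigma\ge\eta}\big(M(\sigma)+z\sigma\big),\qquad \phi(z)=G''(z). \tag{2.4}
$$
Lemma 3.1 shows that, in terms of a parameter $\mu\in(0,\infty)$,
$$
z=\Big(1-\frac1\mu\Big)\sqrt{\theta^2\mu^2+\eta^2},\qquad
G=w+\frac{\theta^2}{2}(\mu^2-1)+\eta^2\Big(1-\frac1\mu\Big),\qquad
\phi=\frac{\theta^2\mu^3}{\theta^2\mu^3+\eta^2}. \tag{2.5}
$$
The function $G$ is an increasing bijection of $\mathbb R$ with $G(0)=w$. Let $z_q=G^{-1}(q)$ and let $\Phi$ be the standard normal distribution function. By (2.4), when $Z_0=1$ the least value of $P(L_T<q)$ over constant proportion portfolios is $\Phi(z_q\sqrt T)$. It is attained at $\chi=\mu\theta$, which is the portfolio of [15, Section 6]. The decay rate found there is $z_q^2/2$.

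We index quantiles by their Gaussian scores. The *profile* of a random variable $Y\ge0$ is the nondecreasing function $Q_T[Y]$ defined by
$$
Q_T[Y](z)\ge y\iff P(Y<y)\le\Phi(z\sqrt T).
$$
A *target* is a nondecreasing function $g:\mathbb R\to[0,\infty)$, and its *price* is
$$
\Pi_T(g)=\inf\{Z_0:\ Q_T[Z_T]\ge g\text{ for some portfolio}\}.
$$
Let $\xi$ have the density $\gamma_T(z)=\sqrt{T/(2\pi)}\,e^{-Tz^2/2}$. The constraint says that $Z_T$ dominates $g(\xi)$ stochastically. Every law on $[0,\infty)$ is the law of $g(\xi)$ for some target $g$.

Here is a heuristic, which is not used in the proofs. For $\chi\ge0$ we can write (2.3) as $d\ln Z=M(\sigma_t)dt+\sigma_tdV$, where $V$ is a scalar Wiener process. Suppose that only levels near $z_*$ matter. Put $\sigma_*=G'(z_*)$ and $\sigma_t=\sigma_*+\phi(z_*)u_t$. Replacing $M$ with its osculating parabola gives
$$
d\big(\ln Z_t-M(\sigma_*)t-\sigma_*V_t\big)\approx\phi(z_*)\big(u_t(dV_t-z_*dt)-\tfrac12u_t^2dt\big).
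$$
Hence $(Z_te^{-M(\sigma_*)t-\sigma_*V_t})^{1/\phi(z_*)}$ is nearly a martingale when $V$ has drift $z_*$. If $Z_T=g(V_T/T)$, taking expectations suggests that $Z_0$ is an $L^{1/\phi(z_*)}$-norm of $ge^{-TG}$.

Accordingly, for measurable $g\ge0$ we define the *cost density* and the norm
$$
\mathcal C_Tg(z)=\sqrt{\frac T{2\pi}}\,\big(g(z)e^{-TG(z)}\big)^{1/\phi(z)},\qquad
\|g\|_T=\inf\Big\{\lambda>0:\int_{\mathbb R}\mathcal C_T(g/\lambda)\,dz\le1\Big\}. \tag{2.6}
$$
This is the Luxemburg norm of a variable-exponent Lebesgue space [12]. Infima of empty sets equal $\infty$.

**Theorem 2.1.** *There exist $C$ and $T_0$, depending only on $w,\theta,\eta$, such that for all $T\ge T_0$ and all targets $g$,*
$$
C^{-1}\|g\|_T\le\Pi_T(g)\le C\|g\|_T .
$$
*The upper bound is achieved with two-fund processes.*

To compare an arbitrary portfolio with those of [15], let $Z_0=1$ and put
$$
\rho^\pi_T(q)=\frac{P(L_T<q)}{\Phi(z_q\sqrt T)}\quad\text{if }q<w,\qquad
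\rho^\pi_T(q)=\frac{P(L_T\ge q)}{1-\Phi(z_q\sqrt T)}\quad\text{if }q>w.
$$
With $\mu$ corresponding to $z_q$ in (2.5), define
$$
\kappa(q)=\frac{z_q\phi(z_q)}{G'(z_q)}=\frac{\theta^2\mu^2(\mu-1)}{\theta^2\mu^3+\eta^2},\qquad s^\pi_T(q)=\rho_T^\pi(q)^{1/\kappa(q)} .
$$
Since $\kappa(q)$ has the sign of $q-w$, a larger *score* $s_T^\pi(q)$ is better on both sides of $w$. The portfolio of [15] scores one at its own threshold.

**Theorem 2.2.** *Let $Z_0=1$ and let $\mathcal K\subset\mathbb R\setminus\{w\}$ be compact. There exist $C$ and $T_0$, depending on $\mathcal K$ and the market, such that the following holds for $T\ge T_0$ and every $\Gamma\subset\mathcal K$ whose points are at least $1/T$ apart.*

1. *Every portfolio satisfies $\sum_{q\in\Gamma}s_T^\pi(q)\le C\sqrt T$.*
2. *If $y_q\ge0$ and $\sum_{q\in\Gamma}y_q\le\sqrt T/C$, then some portfolio satisfies $s^\pi_T(q)\ge y_q$ for all $q\in\Gamma$.*
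3. *Every portfolio satisfies $\int_{\mathcal K}s_T^\pi(q)\,dq\le C/\sqrt T$, and some portfolio satisfies $s_T^\pi(q)\ge1/(C\sqrt T)$ for all $q\in\mathcal K$.*

The constant factor disappears if the cost concentrates near one level and varies slowly on the scale $1/T$.

**Theorem 2.3.** *Let $g_T$ be targets, $f_T=\mathcal C_Tg_T$, and $z_*\in\mathbb R$. Suppose that, as $T\to\infty$,*

*(a) $\int f_T\,dz\to1$;*

*(b) $\|g_T\mathbf 1_{\{|z-z_*|>\epsilon\}}\|_T\to0$ for every $\epsilon>0$;*

*(c) $\int|f_T(z+h/T)-f_T(z)|\,dz\to0$ for every $h\in\mathbb R$.*

*Then $\|g_T\|_T\to1$ and $\Pi_T(g_T)\to1$.*

**Corollary 2.1.** *Let $q_*\in\mathbb R$, $z_*=z_{q_*}$ and $\sigma_*=G'(z_*)$. Suppose that $T\Delta_T\to\infty$ and $\Delta_T\ln T\to0$. The infimum of the capitals with which one portfolio achieves $P(L_T<q)\le\Phi(z_q\sqrt T)$ for all $q\in[q_*,q_*+\Delta_T]$ is*
$$
(1+o(1))\Big(\frac{\Delta_T\sqrt T}{\sigma_*\sqrt{2\pi}}\Big)^{\phi(z_*)} .
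$$
*In particular, let $Z_0=1$ and $\Delta_T=\Delta/\sqrt T$. For large $T$, such a portfolio exists if $\Delta<\sigma_*\sqrt{2\pi}$ and does not exist if $\Delta>\sigma_*\sqrt{2\pi}$.*

## 3 Solving the variational problem

From now on $\langle z\rangle=1+|z|$. The letter $C$ denotes constants, at least one, that may change from line to line. Unless stated otherwise they depend only on $w,\theta,\eta$. The sign $\asymp$ denotes two-sided bounds with such constants.

A *deflator* is a positive process $D$ with deterministic $D_0$ and
$$
d\ln D_t=\Big(-w-\tfrac12(\tilde\chi_t-\eta)^2\Big)dt-\tilde\chi_t\,dW_t^2-\theta\,dW^1_t, \tag{3.1}
$$
where $\tilde\chi$ is progressively measurable and a.s. square integrable. By (2.2), for any portfolio, $ZD/(Z_0D_0)$ is the stochastic exponential of $\int(b^\top\pi-\vartheta)\cdot dW+\int(\eta-\tilde\chi)\,dW^2$, the two integrals being orthogonal. Therefore
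$$
E\,Z_TD_T\le Z_0D_0. \tag{3.2}
$$
Equation (3.1) is equation (2.3) with $(w,\theta,\eta,W^1,W^2)$ replaced by $(-w,\eta,\theta,-W^2,-W^1)$. We call this the *mirror model* and mark its objects with tildes. Whatever we prove about two-fund processes applies to deflators.

**Lemma 3.1.** *Formulas (2.5) hold, and*
$$
G(z)+\tilde G(-z)=\frac{z^2}2,\qquad \phi(z)+\tilde\phi(-z)=1. \tag{3.3}
$$
*Moreover,*
$$
\eta<G'\le C\langle z\rangle,\qquad \phi(1-\phi)\asymp\langle z\rangle^{-3},\qquad 0<\phi'\le C\langle z\rangle^{-4},\qquad|\phi''|\le C\langle z\rangle^{-5}, \tag{3.4}
$$
*and*
$$
G(z)\le w+\eta z\ \text{ for }z\le0,\qquad G(z)\le w+\frac{\eta^2}2+\theta z+\frac{z^2}2\ \text{ for all }z. \tag{3.5}
$$

*Proof.* Put $\sigma=\sqrt{\theta^2\mu^2+\eta^2}$. Differentiation gives
$$
-M'(\sigma)=\sigma(1-1/\mu),\qquad -M''(\sigma)=1+\eta^2/(\theta^2\mu^3).
$$
Thus $-M'$ is an increasing bijection of $(\eta,\infty)$ onto $\mathbb R$. The maximiser in (2.4) solves $z=-M'(\sigma)$, and $G'=\sigma$, $G''=-1/M''(\sigma)$. Substitution yields (2.5).

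In the mirror model, the parameter $1/\mu$ corresponds to the point $-z$. Hence
$$
G(z)+\tilde G(-z)=\tfrac12\theta^2(\mu-1)^2+\tfrac12\eta^2(1-1/\mu)^2=z^2/2 .
$$
Differentiating twice completes the proof of (3.3).

The first bound in (3.4) holds because $0<G''<1$. Next,
$$
A:=\frac{dz}{d\ln\mu}=\frac{\theta^2\mu^3+\eta^2}{\mu\sigma}\asymp\mu+\frac1\mu\asymp\langle z\rangle,\qquad \phi(1-\phi)\asymp\Big(\mu+\frac1\mu\Big)^{-3},
$$
and $d\ln A/d\ln\mu$ is bounded. The identity $\phi'=3\phi(1-\phi)/A$ and its derivative give the rest of (3.4).

The first bound in (3.5) follows from $M\le w$ and $\sigma\ge\eta$. The second follows from (3.3) and $\tilde G(-z)\ge\tilde M(\theta)-\theta z$. $\square$

We shall use two standard facts about quantile functions [8, Appendix A.3]. First, $(\Omega,\mathcal F_T,P)$ is atomless, so every $\mathcal F_T$-measurable $Y\ge0$ equals $Q_T[Y](\xi)$ a.s. for some $\mathcal F_T$-measurable $\xi$ with density $\gamma_T$. Secondly, the Hardy–Littlewood inequality states that, for $Y,Y'\ge0$,
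$$
E\,YY'\ge\int Q_T[Y](z)\,Q_T[Y'](-z)\,\gamma_T(z)\,dz. \tag{3.6}
$$
It is also clear that if $Y\ge h(\xi)$, with $h$ nondecreasing and $\xi$ of density $\gamma_T$, then $Q_T[Y]\ge h$.

Since $1/\phi\ge1$, the functional $\|\cdot\|_T$ is monotone and subadditive. Let $\varrho=\int\mathcal C_Tg\,dz$. As $\phi$ increases, definition (2.6) implies that
$$
\|g\|_T\text{ lies between }\varrho\text{ and }1;\quad\text{if }g=0\text{ on }(-\infty,z_*),\text{ it lies between }\varrho\text{ and }\varrho^{\phi(z_*)}. \tag{3.7}
$$

## 4 Constructing the portfolios

Distances between levels will be measured with the odd function $H_T(z)=T(z+z|z|/2)$, for which $H_T'(z)=T\langle z\rangle$. Put
$$
\mathcal A_Tg(z)=\int_{\{z':\,|H_T(z')-H_T(z)|\le1\}}g(z')\,dH_T(z').
$$
The aim of this section is the following result, in which $g$ need not be monotone.

**Proposition 4.1.** *There exist $C$ and $T_0$ such that, for all $T\ge T_0$, all measurable $g\ge0$ and all $Z_0>C\|g\|_T$, some two-fund process with capital $Z_0$ satisfies $Q_T[Z_T]\ge\mathcal A_Tg$.*

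We first smooth the cost density. Let $f\ge0$ with $\int f\le1$, let $R\ge1$ and $T\ge2R$, and write $H=H_T$. Using the probability density $K_R(y)=(2R)^{-1}(1+|y|/R)^{-2}$, define
$$
\hat f(z)=\int K_R\big(H(z)-H(z')\big)f(z')\,dH(z'),\qquad \bar f(z)=\hat f(z)+\langle z\rangle^{-2}.
$$
Since $\langle z\rangle^2=1+2|H(z)|/T$,
$$
\langle z'\rangle^2\le\langle z\rangle^2\big(1+|H(z)-H(z')|/R\big). \tag{4.1}
$$
Consequently, for every $z'$,
$$
\int K_R\big(H(z)-H(z')\big)H'(z')\,dz\le\int K_R(y)(1+|y|/R)^{1/2}dy=2. \tag{4.2}
$$
From (4.1), (4.2) and the triangle inequality,
$$
\int\bar f\le4,\qquad\langle z\rangle^{-2}\le\bar f(z)\le T\langle z\rangle,\qquad \bar f(z')\le\Big(1+\frac{|H(z)-H(z')|}R\Big)^2\bar f(z). \tag{4.3}
$$

Let $\zeta$ be standard normal. For $3\le t\le T$ put
$$
v=\frac1t-\frac1T,\qquad k(t,z)=E\bar f(z+\sqrt v\,\zeta),\qquad \ell(t,z)=\ln\Big(\sqrt{\frac{2\pi}t}\,k(t,z)\Big).
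$$
The function $\ell$ is continuous for $t\le T$ and smooth for $t<T$. By the heat equation,
$$
\ell_t=-\frac{\ell_{zz}+\ell_z^2}{2t^2}-\frac1{2t}. \tag{4.4}
$$

**Lemma 4.1.** *For $3\le t<T$, with an absolute constant $C$,*
$$
|\ell|\le C\langle z\rangle\ln t,\qquad\frac{|\ell_z|}t\le C\langle z\rangle\delta(t),\qquad\text{where}\quad\delta(t)=\sqrt{\frac{\ln t}t}+\frac{\ln(1+\sqrt{T-t}/R)}{\sqrt{T-t}} .
$$
*In addition, $\ell\le C$ for $t\le T/2$.*

*Proof.* As $v\le1$, restricting the expectation to $|\zeta|\le1$ gives $k\ge\langle z\rangle^{-2}/8$. If $t\le T/2$, then $v\ge1/(2t)$, so $k\le4/\sqrt{2\pi v}\le3\sqrt t$. If $t>T/2$, then $k\le T(\langle z\rangle+1)\le4t\langle z\rangle$. This proves the bounds on $\ell$.

Let $E'$ be the expectation obtained by weighting the law of $\zeta$ with $\bar f(z+\sqrt v\zeta)/k$. Then $\sqrt v\,\ell_z=E'\zeta$. For $t\le T/2$, Jensen's inequality gives
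$$
\frac{v\ell_z^2}2\le\ln E'e^{\zeta^2/2}=\ln\frac{\int\bar f}{\sqrt{2\pi v}\,k}\le\ln\big(C\sqrt t\,\langle z\rangle^2\big).
$$
Since $vt^2\ge t/2$, the required bound follows.

For $t>T/2$, put $\tau=T-t$ and $\epsilon=\langle z\rangle\sqrt\tau/R$. We have $T\sqrt v\le\sqrt{2\tau}$, whence
$$
|H(z+\sqrt v\zeta)-H(z)|\le2R\epsilon\langle\zeta\rangle^2.
$$
By (4.3), the ratio $U=\bar f(z+\sqrt v\zeta)/\bar f(z)$ satisfies $U^{\pm1}\le(1+2\epsilon\langle\zeta\rangle^2)^2$. If $\epsilon\le1$, then $|E'\zeta|=|E\zeta(U-1)|/EU\le C\epsilon$. If $\epsilon>1$, then $|E'\zeta|\le\ln(Ee^{|\zeta|}U/EU)\le\ln(C\epsilon^4)$. In both cases
$$
|E'\zeta|\le C\ln(1+\epsilon)\le C\langle z\rangle\ln(1+\sqrt\tau/R).
$$
It remains to note that $t\sqrt v\ge\sqrt{\tau/2}$. $\square$

The integral of $\delta^2$ grows with $T$, but that of $\delta^3$ does not: for $3\le t_1<T$,
$$
\int_{t_1}^T\delta(t)^3dt\le C\big(t_1^{-1/3}+R^{-1}\big). \tag{4.5}
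$$
We now define a function for which the terms of order $\delta^2$ cancel. Let $\psi$ be smooth; it will be zero until Section 7. Put
$$
F(t,z)=tG(z)+\phi(z)\ell(t,z)+\psi(z).
$$
By (2.6), $\mathcal C_t\big(e^{F(t,\cdot)-\psi}\big)=k(t,\cdot)$.

**Lemma 4.2.** *There exist $R_0\ge1$, $t_0\ge3$ and $C$, depending only on $w,\theta,\eta$, with the following property. Suppose that $R\ge R_0$, $t_1\ge t_0$, $T\ge2\max(R,t_1)$, and $\langle z\rangle^3|\psi'(z)|+|\psi''(z)|\le\ln t_1$ for all $z$. Then*
$$
0\le F(t,z')-F(t,z)\le C\big(H_t(z')-H_t(z)\big)\qquad(t_1\le t\le T,\ z\le z'). \tag{4.6}
$$
*Moreover, every two-fund process on $[0,t_1]$ with $Q_{t_1}[Z_{t_1}]\ge e^{F(t_1,\cdot)}$ can be continued to $[0,T]$ so that*
$$
Q_T[Z_T]\ge\exp\big(F(T,\cdot)-Ct_1^{-1/3}-CR^{-1}\big).
$$

*Proof.* For $t_1\le t<T$ put
$$
\Sigma=\frac{F_z}t,\qquad\Lambda=F_t-z\Sigma+\frac{F_{zz}}{2t^2}.
$$
These are the volatility and the drift of $F(t,V_t/t)$ for a Wiener process $V$. We claim that
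$$
\eta<\Sigma\le C\langle z\rangle,\qquad\Lambda\le M(\Sigma)+C\delta^3. \tag{4.7}
$$

Write $\Sigma=G'+\phi u$, where
$$
u=x+y,\qquad x=\frac{\ell_z}t,\qquad y=\frac{\phi'\ell+\psi'}{\phi t}.
$$
By (3.4), Lemma 4.1 and the inequality $(\ln t)/t\le\delta^2$,
$$
|x|\le C\langle z\rangle\delta,\qquad|\phi y|\le C\langle z\rangle^{-3}\delta^2,\qquad|y|\le C\delta^2. \tag{4.8}
$$
By (4.4),
$$
\Lambda=G-z\Sigma-\frac{\phi x^2}2+\frac{\phi'x}t+\frac{\phi''\ell+\psi''}{2t^2}. \tag{4.9}
$$

Since $(\ln\phi)'\le C/\langle z\rangle$, there is $\epsilon_0\in(0,1/4]$ such that $\phi(z')\ge\phi(z)/2$ whenever $|z'-z|\le2\epsilon_0\langle z\rangle$. For such $z'$ we also have $\langle z'\rangle\ge\langle z\rangle/2$. As $\delta\le\sqrt{(\ln t)/t}+1/R$, we can choose $R_0$ and $t_0$ so that $\delta\le1$ and $|u|\le\epsilon_0\langle z\rangle$. The intermediate value theorem then gives $\Sigma=G'(z')$ for some $z'$ with $|z'-z|\le2|u|$. This proves the first part of (4.7). Inequality (4.6) follows, the case $t=T$ by continuity.

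Expand $M$ about $G'(z)$, where $M=G-zG'$ and $M'=-z$. For some $z''$ between $z$ and $z'$,
$$
M(\Sigma)=G-z\Sigma-\frac{\phi(z)^2u^2}{2\phi(z'')}\ge G-z\Sigma-\frac{\phi(z)u^2}2-C\langle z\rangle^{-4}|u|^3 .
$$
Subtracting this from (4.9), we obtain
$$
\Lambda-M(\Sigma)\le\phi xy+\frac{\phi y^2}2+C\langle z\rangle^{-4}|u|^3+\frac{\phi'|x|}t+\frac{|\phi''\ell+\psi''|}{2t^2}.
$$
Each term is at most $C\delta^3$ by (3.4), (4.8) and Lemma 4.1. Claim (4.7) is proved.

Choose an $\mathcal F_{t_1}$-measurable $\xi$ with density $\gamma_{t_1}$ such that $\ln Z_{t_1}\ge F(t_1,\xi)$. Let $V$ solve
$$
dV_t=\frac{\sqrt{\Sigma_t^2-\eta^2}\,dW^1_t+\eta\,dW^2_t}{\Sigma_t},\qquad\Sigma_t=\Sigma(t,V_t/t),\qquad V_{t_1}=t_1\xi .
$$
The coefficients are bounded and smooth for $t<T$, so a strong solution exists on $[t_1,T)$. By Lévy's theorem, its increments are those of a Wiener process independent of $\mathcal F_{t_1}$. Thus $V$ extends continuously to $T$, and $V_T/T$ has density $\gamma_T$.

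Take $\chi_t=\sqrt{\Sigma_t^2-\eta^2}$, whose paths are bounded by (4.7). Then
$$
d\ln Z_t=M(\Sigma_t)\,dt+\Sigma_t\,dV_t,\qquad dF(t,V_t/t)=\Lambda\,dt+\Sigma_t\,dV_t.
$$
The stochastic integrals coincide. By (4.7),
$$
\ln Z_T\ge F(T,V_T/T)-C\int_{t_1}^T\delta^3dt\quad\text{a.s.}
$$
Since $F(T,\cdot)$ is nondecreasing, (4.5) completes the proof. $\square$

It remains to get the process started.

**Lemma 4.3.** *Let $\psi=0$, $R=R_0$ and $T\ge2\max(R_0,t_0)$. Some two-fund process with $Z_0\le C$ satisfies $Q_{t_0}[Z_{t_0}]\ge e^{F(t_0,\cdot)}$.*

*Proof.* Write $F_0=F(t_0,\cdot)$. By (3.5) and $\ell(t_0,\cdot)\le C$,
$$
F_0(z)\le\eta t_0z+C\qquad(z\le1). \tag{4.10}
$$
For $z\ge0$, (3.4) and Lemma 4.1 give $(1-\phi)|\ell(t_0,\cdot)|\le C$. By (3.5), for such $z$,
$$
e^{F_0(z)-\theta t_0z}\gamma_{t_0}(z)\le Ck(t_0,z).
$$
Since $\int k\,dz\le4$, these bounds show that the variable
$$
Y=\big(1+e^{F_0(W^1_{t_0}/t_0)}\big)e^{-\theta W^1_{t_0}}
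$$
has $EY\le C$. By martingale representation for $W^1$, the ratio $Y/EY$ is the value at $t_0$ of the stochastic exponential of some $\int\chi'\,dW^1$. Take $\chi=\theta+\chi'$ and $Z_0=Ae^{-wt_0}EY$, with $A$ a constant. Equation (2.3) gives
$$
Z_{t_0}=Ae^{\eta W^2_{t_0}}\big(1+e^{F_0(W^1_{t_0}/t_0)}\big).
$$
Its profile is at least $Ae^{\eta t_0z}$. By (4.10), this suffices for $z\le1$ if $A$ is large.

Let $z>1$ and $y=z\sqrt{t_0}>\sqrt3$. A shift in the Gaussian integral gives
$$
1-\Phi(y-1/y)\ge e^{1-1/(2y^2)}(1-\Phi(y))\ge2(1-\Phi(y)).
$$
Hence the event $\{W^2_{t_0}\ge0,\ W^1_{t_0}\ge t_0z-1/z\}$ has probability at least $1-\Phi(z\sqrt{t_0})$. On this event, (4.6) gives
$$
Z_{t_0}\ge Ae^{F_0(z-1/(t_0z))}\ge Ae^{F_0(z)-C}.
$$
Again a large constant $A$ suffices. $\square$

*Proof of Proposition 4.1.* By scaling, it is enough to find a process with $Z_0\le C$ when $f=\mathcal C_Tg$ has integral at most one. Take $\psi=0$, $R=R_0$ and $T_0=2\max(R_0,t_0)$. Lemmas 4.2 and 4.3 give a process with $Z_0\le C$ and $Q_T[Z_T]\ge e^{F(T,\cdot)}$. If $|H(z')-H(z)|\le1$, then by (4.3) and (4.6),
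$$
g(z')=e^{F(T,z')}\Big(\frac{f(z')}{\bar f(z')}\Big)^{\phi(z')}\le Ce^{F(T,z)}\Big(1+\frac{f(z')}{\bar f(z)}\Big).
$$
The integral of $f\,dH$ over these $z'$ is at most $8R_0\bar f(z)$. Therefore $\mathcal A_Tg\le Ce^{F(T,\cdot)}$. $\square$

## 5 Proof of Theorem 2.1

A target is nondecreasing, so $\mathcal A_Tg\ge g$. The upper bound is thus contained in Proposition 4.1.

For the lower bound, note that (3.3) implies, for any nonnegative $g$ and $\tilde g$,
$$
g(z)\tilde g(-z)\gamma_T(z)=\big(\mathcal C_Tg(z)\big)^{\phi(z)}\big(\tilde{\mathcal C}_T\tilde g(-z)\big)^{1-\phi(z)}. \tag{5.1}
$$
Suppose that a portfolio with capital $Z_0$ satisfies $Q_T[Z_T]\ge g$, and let $0<\lambda<\|g\|_T$. Then $\int\mathcal C_T(g/\lambda)>1$, so there is a probability density $f\le\mathcal C_T(g/\lambda)$. Define $\tilde g$ by $\tilde{\mathcal C}_T\tilde g(-z)=f(z)$. By (5.1) applied to $g/\lambda$,
$$
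\int g(z)\tilde g(-z)\gamma_T(z)\,dz\ge\lambda. \tag{5.2}
$$

We apply Proposition 4.1 in the mirror model, enlarging $T_0$ if necessary. It provides a deflator with $D_0\le C$ and $Q_T[D_T]\ge\mathcal A_T\tilde g$. By (3.2), (3.6) and the oddness of $H=H_T$,
$$
CZ_0\ge\iint_{\{0\le H(z)-H(z')\le1\}}g(z)\gamma_T(z)\,\tilde g(-z')H'(z')\,dz'\,dz .
$$
On the domain of integration, $g(z)\ge g(z')$. Also $\gamma_T(z)\ge\gamma_T(z')/e$, because $|(\ln\gamma_T)'|\le H'$. By (4.1) with $R=1$, for fixed $z'$ the variable $z$ ranges over an interval of length at least $1/(\sqrt2H'(z'))$. Hence (5.2) gives $CZ_0\ge\lambda/(e\sqrt2)$. Letting $\lambda\uparrow\|g\|_T$ finishes the proof. $\square$

## 6 Proof of Theorem 2.2

In this section constants may depend on $\mathcal K$, the horizon $T$ is large, and all estimates are uniform in $\Gamma$ and in the $y_q$. Note that $|\Gamma|\le CT$.

Suppose first that all $y_q\in[1/T,T]$. Define $z_q'$, of the same sign as $z_q$, by
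$$
\Phi(-|z'_q|\sqrt T)=y_q^{\kappa(q)}\,\Phi(-|z_q|\sqrt T).
$$
On either side of $w$, the inequality $s^\pi_T(q)\ge y_q$ is equivalent to $P(L_T<q)\le\Phi(z_q'\sqrt T)$. Thus these inequalities hold for all $q\in\Gamma$ if and only if $Q_T[Z_T]\ge g$, where
$$
g=\max_{q\in\Gamma}g_q,\qquad g_q=e^{qT}\mathbf 1_{[z_q',\infty)} .
$$

We evaluate the cost of $g$. By Mills' ratio, the derivative of $\ln\Phi(-|z|\sqrt T)$ is $-Tz+O(1)$ for $z$ bounded away from zero. Hence $z_q'-z_q=O((\ln T)/T)$ and
$$
-Tz_q(z_q'-z_q)=\kappa(q)\ln y_q+o(1).
$$
By the definition of $\kappa$, it follows that $T(q-G(z_q'))=\phi(z_q')\ln y_q+o(1)$. For $z\ge z_q'$, therefore,
$$
\ln\Big(\sqrt{\frac{2\pi}T}\,\mathcal C_Tg_q(z)\Big)=\frac{\phi(z_q')}{\phi(z)}\ln y_q-\frac{T(G(z)-G(z_q'))}{\phi(z)}+o(1).
$$
We have $|\phi(z_q')/\phi(z)-1|\le C(z-z_q')$, $|\ln y_q|\le\ln T$ and $G'>\eta$. So the right-hand side is at most $\ln y_q+1-\eta T(z-z_q')/2$. It is at least $\ln y_q-C$ when $z-z_q'\le1/T$. Thus $\int\mathcal C_Tg_q\asymp y_q/\sqrt T$.

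The numbers $qT$ are at least one apart and $1/\phi\ge1$. Summing a geometric series at each $z$ gives $\mathcal C_Tg\le\sum_q\mathcal C_Tg_q\le2\,\mathcal C_Tg$. We conclude that
$$
\int\mathcal C_Tg\,dz\asymp\frac1{\sqrt T}\sum_{q\in\Gamma}y_q. \tag{6.1}
$$
The target $g$ vanishes to the left of a point that depends only on $\mathcal K$ and the market, so the second part of (3.7) applies.

For part 1, discard the thresholds with scores below $1/T$, which contribute at most $C$ to the sum. For the others take $y_q=\min(s_T^\pi(q),T)$. Then $\Pi_T(g)\le1$. Theorem 2.1, (3.7) and (6.1) give $\sum y_q\le C\sqrt T$. For large $T$ this is less than $T$, so no score was truncated.

For part 2, replace $y_q$ with $\max(y_q,1/T)$, which adds at most a constant to the sum. If the constant in the hypothesis and $T$ are large enough, then (6.1), (3.7) and Theorem 2.1 give $\Pi_T(g)<1$.

The first claim of part 3 follows by applying part 1 to $\mathcal K\cap(u+T^{-1}\mathbb Z)$ and integrating over $u\in[0,1/T)$. For the second, take a compact neighbourhood of $\mathcal K$ in $\mathbb R\setminus\{w\}$. Apply part 2 to its intersection with $T^{-1}\mathbb Z$, with $y_q=1/(C\sqrt T)$. Given $q\in\mathcal K$, let $q'$ be the least grid point with $q'\ge q$. Then $P(L_T<q)\le P(L_T<q')$. The denominators of $\rho^\pi_T$ at $q$ and $q'$ differ by a bounded factor, and $\kappa(q')-\kappa(q)=O(1/T)$. The claim follows. $\square$

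## 7 Proof of Theorem 2.3

We first attain the target at most levels with capital close to one. Proposition 4.1 will then cover the remaining levels at a negligible cost.

**Lemma 7.1.** *Let $f_T\ge0$ satisfy (a) and (c), and let $f_T\,dz$ converge weakly to the unit mass at $z_*$. Given $\epsilon>0$, for all large $T$ there exist a two-fund process with $Z_0\le1+\epsilon$ and a positive function $h_T\le Q_T[Z_T]$ such that*
$$
|\ln h_T(z')-\ln h_T(z)|\le C|H_T(z')-H_T(z)|,\qquad\int_{\{\mathcal C_Th_T<f_T\}}f_T\,dz\to0 .
$$

*Proof.* Fix $\varepsilon\in(0,1/4)$ and $R=\max(R_0,1/\varepsilon)$. Let $\psi\le0$ be smooth, equal to $0$ for $|z-z_*|\le\varepsilon/2$ and to $\ln\varepsilon$ for $|z-z_*|\ge\varepsilon$. We use the construction of Section 4 with $f=f_T/\int f_T$. We first check that
$$
\int|\hat f-f_T|\,dz\to0. \tag{7.1}
$$
In the variable $h=T(z-z')$, the kernel in (4.2) has density $\langle z'\rangle K_R(H(z)-H(z'))$, which is at most $\langle z'\rangle K_R(h)$. By dominated convergence, it tends in $L^1(dh)$ to $\langle z_*\rangle K_R(\langle z_*\rangle h)$ as $T\to\infty$ and $z'\to z_*$. By (4.2) and the concentration of $f_T$, the function $\hat f$ differs by $o(1)$ in $L^1$ from
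$$
\int f_T(z-h/T)\,\langle z_*\rangle K_R(\langle z_*\rangle h)\,dh .
$$
Condition (c) and dominated convergence now give (7.1).

Take $t_1\ge\max(T_0,\varepsilon^{-4})$, independent of $T$, so large that Lemma 4.2 applies. By (7.1), the contribution of $\hat f$ to $k(t_1,z)$ tends to $\gamma_{t_1}(z-z_*)$ uniformly in $z$. The contribution of $\langle z\rangle^{-2}$ is at most one. Thus, for large $T$,
$$
e^{\ell(t_1,z)}\le e^{-t_1(z-z_*)^2/2}+3/\sqrt{t_1}\qquad\text{for all }z. \tag{7.2}
$$

Let $g^0=e^{F(t_1,\cdot)}$ and $U=\{z:|z-z_*|\le1/(\varepsilon\sqrt{t_1})\}$. On $U$, Taylor's formula and (7.2) give
$$
F(t_1,z)\le t_1\big(G(z_*)+G'(z_*)(z-z_*)\big)+\big(C\varepsilon^{-3}+3e^{1/(2\varepsilon^2)}\big)t_1^{-1/2}.
$$
We take $t_1$ so large that the last term is at most $\varepsilon$. The first term is the logarithm of the profile at time $t_1$ of the constant proportion portfolio corresponding to $z_*$, with unit capital. With capital $e^\varepsilon$, that portfolio attains $g^0$ on $U$.

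On the set $\{|z-z_*|>\varepsilon\}$ we have $\psi=\ln\varepsilon$. Since $\int k\le4$, the restriction of $g^0$ to this set has $\|\cdot\|_{t_1}$-norm at most $4\varepsilon$. On the rest of $U^c$, (7.2) and Chebyshev's inequality bound the integral of $k(t_1,\cdot)$ by $4\varepsilon$. With $\phi_*=\phi(z_*-1)$, (3.7) gives
$$
\|g^0\mathbf 1_{U^c}\|_{t_1}\le8\varepsilon^{\phi_*}.
$$
For $z\notin U$, the half of the window in $\mathcal A_{t_1}$ that points away from $z_*$ lies in $U^c$. By (4.6), $\mathcal A_{t_1}(g^0\mathbf 1_{U^c})\ge g^0/C$ on $U^c$. Proposition 4.1 at horizon $t_1$ therefore attains $g^0$ on $U^c$ with capital $C\varepsilon^{\phi_*}$.

The sum of the two processes has profile at least $g^0$ everywhere. By Lemma 4.2 it can be continued so that $Q_T[Z_T]\ge e^{F(T,\cdot)-C\varepsilon}$. After scaling, it attains $h_T=e^{F(T,\cdot)+\varepsilon}$ with capital at most $e^{C\varepsilon}(e^\varepsilon+C\varepsilon^{\phi_*})$. This is at most $1+\epsilon$ when $\varepsilon$ is small. The Lipschitz bound is (4.6).

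Finally, $\mathcal C_Th_T\ge e^\varepsilon\hat f$ for $|z-z_*|\le\varepsilon/2$. At such points, $\mathcal C_Th_T<f_T$ implies $f_T-\hat f\ge(1-e^{-\varepsilon})f_T$. The last assertion follows from (7.1) and the concentration of $f_T$. $\square$

We turn to the theorem. By (a), (b) and (3.7), the measures $f_T\,dz$ converge weakly to the unit mass at $z_*$, and $\|g_T\|_T\to1$. Fix $\epsilon\in(0,1)$.

For the upper bound, take $h_T$ from Lemma 7.1 and put $E_T=\{g_T>h_T\}=\{\mathcal C_Th_T<f_T\}$. Using (3.7) for $|z-z_*|\le1$ and (b) elsewhere, we obtain $\|g_T\mathbf 1_{E_T}\|_T\to0$. Suppose that $g_T(z)>e^\epsilon h_T(z)$. By the monotonicity of $g_T$ and the Lipschitz bound, every $z'$ with $0\le H_T(z')-H_T(z)\le\epsilon/C$ belongs to $E_T$. Hence
$$
\mathcal A_T(g_T\mathbf 1_{E_T})(z)\ge\epsilon g_T(z)/C.
$$
By Proposition 4.1, a process with capital $o(1)$ attains $g_T$ at all such $z$. We add to it $e^\epsilon$ times the process of Lemma 7.1, and conclude that $\Pi_T(g_T)\le e^\epsilon(1+\epsilon)+o(1)$.

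For the lower bound, apply Lemma 7.1 in the mirror model to the functions $f_T(-z)$. We obtain deflators with $D_0\le1+\epsilon$ and functions $\tilde h_T\le Q_T[D_T]$. If $Q_T[Z_T]\ge g_T$, then (3.2), (3.6) and (5.1) give
$$
(1+\epsilon)Z_0\ge\int f_T(z)^{\phi(z)}\big(\tilde{\mathcal C}_T\tilde h_T(-z)\big)^{1-\phi(z)}dz\ge\int_{\{\tilde{\mathcal C}_T\tilde h_T(-z)\ge f_T(z)\}}f_T\,dz .
$$
The last integral tends to one. As $\epsilon$ is arbitrary, $\Pi_T(g_T)\to1$. $\square$

*Proof of Corollary 2.1.* Let $z^*=G^{-1}(q_*+\Delta_T)$ and $d_T=z^*-z_*$, so that $d_T\sim\Delta_T/\sigma_*$. The capital in question is the price of the target
$$
g(z)=e^{TG(\min(z,z^*))}\mathbf 1_{\{z\ge z_*\}}.
$$
Put $\lambda_T=(d_T\sqrt{T/(2\pi)})^{\phi(z_*)}$. For large $T$ we have $|\ln\lambda_T|\le\ln T$. The function $1/\phi$ is Lipschitz on $[z_*,\infty)$ and $d_T\ln T\to0$. Hence $\mathcal C_T(g/\lambda_T)=(1+o(1))/d_T$ uniformly on $[z_*,z^*]$. For $z>z^*$ and large $T$, this density is at most $2d_T^{-1}e^{-\eta T(z-z^*)/2}$, whose integral tends to zero.

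The cost density is therefore within $o(1)$ in $L^1$ of the uniform density on $[z_*,z^*]$. Since $Td_T\to\infty$, conditions (a) and (c) hold. Condition (b) follows from (3.7). Theorem 2.3 gives $\Pi_T(g)\sim\lambda_T$. $\square$

## 8 Concluding remarks

At a threshold $q\ne w$, the relevant tail probability under the portfolio of [15] is of order $T^{-1/2}e^{-Tz_q^2/2}$. By Theorem 2.2, the best score attainable simultaneously at $N$ separated thresholds in $\mathcal K$ is of order $\sqrt T/N$, wherever they are placed. This score corresponds to a tail probability of order
$$
\Big(\frac{\sqrt T}N\Big)^{\kappa(q)}T^{-1/2}e^{-Tz_q^2/2}.
$$
For one threshold the prefactor is $T^{-(1-\kappa(q))/2}$, and for a fixed interval of thresholds it is $T^{-(1+\kappa(q))/2}$. The constant proportion portfolio lies at the geometric mean of the two.

Shortfall and outperformance thresholds draw on the same budget, which puts a quantitative limit on the compatibility of the two goals noted in [15]. The scores divided by $\sqrt T$ play the part of the weights in Kraft's inequality. Part 3 of Theorem 2.2 is then a counterpart of Rissanen's bound [18] on the redundancy of universal codes.

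As an illustration, take one risky security with drift $a$ and volatility $b>0$, and a benchmark with volatility $\beta>0$ and correlation $\varrho$ with the security. Then $\theta=|(a-r)/b-\beta\varrho|$ and $\eta=\beta\sqrt{1-\varrho^2}$. Suppose that $\theta=\eta>0$. The values $\mu=1/2$ and $\mu=2$ both give the decay rate $5\theta^2/8$, with the following prefactors.

| Probability | Threshold | $\kappa$ | Best for this threshold | Constant proportion | Best common score on an interval |
|---|---|---|---|---|---|
| shortfall | $w-11\theta^2/8$ | $-1/9$ | $T^{-5/9}$ | $T^{-1/2}$ | $T^{-4/9}$ |
| outperformance | $w+2\theta^2$ | $4/9$ | $T^{-5/18}$ | $T^{-1/2}$ | $T^{-13/18}$ |

Theorem 2.1 applies to other objectives as well. Let $\mathcal V$ be any functional of the profile of $Z_T$ that is monotone; no concavity is needed. For $T\ge T_0$, after enlarging $C$,
$$
\sup_{\|g\|_T\le Z_0/C}\mathcal V(g)\le\sup_\pi\mathcal V\big(Q_T[Z_T]\big)\le\sup_{\|g\|_T\le CZ_0}\mathcal V(g),
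$$
where $g$ ranges over targets. Up to a bounded change of capital, the dynamic problem is a static one with a single explicit convex constraint.

If one puts $\phi=1$ and $G(z)=w+\theta z+z^2/2$, as (2.5) suggests for $\eta=0$, the norm (2.6) becomes Dybvig's price. Our constants, however, have not been shown to be uniform as $\theta$ or $\eta$ tends to zero. Nor have we determined the best constants in Theorem 2.1 for targets outside the scope of Theorem 2.3.
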